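# A balance condition on the diameters decides how many compartments a passive neuron model needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a compartmental model can converge faster than the second order finite difference approximation. The neuron is a passive tree of finitely many cylinders with uniform membrane. The model must reproduce its Green's function at given input locations, to accuracy $\varepsilon$ at all frequencies. The compartments share the membrane time constant of the neuron, but their graph, capacitances and positive coupling conductances are free.

We prove that there are two regimes. Suppose that at every vertex other than an input location, no branch has a larger diameter to the power $3/2$ than all other branches together. Then the minimal number of compartments has exact order $\varepsilon^{-1/2}$. If the condition fails at a single vertex, $O(\log^{34}(1/\varepsilon))$ compartments suffice for the whole neuron. This happens whenever some tip is not an input location, and the model can then be a tree. The implied constants depend on the neuron.

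## 1 Introduction

The voltage in a dendritic tree obeys the cable equation, and it is usually computed from a network of isopotential compartments. The standard network comes from second order finite differences (Hines, 1984). Smaller networks are obtained by transforming the morphology or by fitting parameters (Rall, 1962; Amsalem et al., 2020; Wybo et al., 2021).

Wybo et al. (2015) proposed an alternative, the sparse Green's function (SGF) formalism. It retains only the input locations and couples neighboring locations by sums of exponentials. They compared its cost with that of a standard discretization, and they argued that reducing the number of compartments alters the response of the cell. This leaves a basic question open. How many compartments does the *best* model need, when its graph and its parameters may be chosen freely?

Fast convergence is known when there is one location, or when signs are unconstrained. The optimal grids of Druskin and Knizhnerman (2000) and Ingerman et al. (2000) approximate the response at one end of a cable by a positive chain. With two ends, the even and odd parts are treated separately and recombined with signs (Druskin et al., 2012), so the result is not a compartmental model. In the other direction, splitting schemes with positive steps have order at most two (Sheng, 1989; Suzuki, 1991). Aznagulov (2026) found a sharp $N^{-2}$ law for reversible Markov chains with $N$ states and two prescribed relaxation modes. None of these results says how the answer depends on a morphology.

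In this work we classify all passive trees of cylinders with uniform membrane, for every set of input locations. The answer depends only on the diameters at the vertices that receive no input. When these are balanced, no model with the membrane time constant of the neuron exceeds second order, even if it contains loops. One unbalanced vertex removes the barrier on every branch, however distant, and a polylogarithmic number of compartments then suffices. At a bifurcation, the boundary between the two regimes is Rall's $3/2$ rule.

### The system of equations

Let $T$ be a finite tree with at least one edge. Time is measured in membrane time constants, and distance in the local space constant. An edge $e$ then has a length $L_e>0$ and a characteristic conductance $a_e>0$, proportional to its diameter to the power $3/2$. The input locations form a nonempty set $\mathcal P$ of vertices, and the other vertices are called *hidden*. Any point may be made a vertex. With $\partial_e$ the derivative into the edge $e$, we assume:

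(i) that $V$ is continuous and $V_t+V=V_{xx}$ on every edge;

(ii) that $\sum_{e\ni v}a_e\partial_eV=0$ at every hidden vertex $v$, so that hidden tips are sealed;

(iii) that $C_u(V_t+V)-\sum_{e\ni u}a_e\partial_eV=I_u$ at every $u\in\mathcal P$, where $C_u\ge0$ allows for a lumped soma.

With $s$ the Laplace variable, we put $p=1+s=k^2$. We work in $\operatorname{Re}p\ge1$, where $\operatorname{Re}k\ge1$ and $|\arg k|<\pi/4$. The Green's function $G(p)$ maps the currents on $\mathcal P$ to the voltages on $\mathcal P$. Its inverse $Y(p)$ is the admittance matrix, and the SGF kernels are $1/Y_{uu}$ and $-Y_{uv}/Y_{uu}$.

## 2 Methods

### A dichotomy for the number of compartments

**Definition 1.** A *compartmental model* has $N$ nodes, among them the elements of $\mathcal P$, and obeys
$$c_i(\dot V_i+V_i)+\sum_jg_{ij}(V_i-V_j)=I_i,\qquad c_i>0,\quad g_{ij}=g_{ji}\ge0,\tag{1}$$
with $I_i=0$ outside $\mathcal P$. We write $\hat G$ for its Green's function on $\mathcal P$, and $\hat Y=\hat G^{-1}$.

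**Definition 2.** The *error* of a model is $\sup_{\operatorname{Re}p=1}\|G(p)-\hat G(p)\|$. We denote by $N(\varepsilon)$ the least size of a model with error at most $\varepsilon$.

The error is the $L^2$ operator norm of the map from input currents to voltage errors. By the maximum principle, it bounds $\|G-\hat G\|$ on all of $\operatorname{Re}p\ge1$.

**Definition 3.** A vertex is *balanced* if no incident edge has a larger $a_e$ than all the other incident edges together. Otherwise it is *dominated*.

Thus a tip is dominated, and so is a change of diameter along an unbranched stretch.

**Theorem 1.** *Consider a neuron satisfying (i)–(iii), and let $\varepsilon\to0$.*

*i) If every hidden vertex is balanced, then $N(\varepsilon)\asymp\varepsilon^{-1/2}$. The upper bound is attained by trees.*

*ii) If some hidden vertex is dominated, then $N(\varepsilon)=O(\log^{34}(1/\varepsilon))$. If some tip is hidden, this bound is attained by trees.*

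**Notation.** The constants $c,C>0$, and those implied by $O$ and $\asymp$, depend only on the neuron and on $\mathcal P$. A function is $O(\delta p)$ if its norm is at most $C\delta|p|$ throughout $\operatorname{Re}p\ge1$.

The rest of this section proves the theorem. Two lemmas are proved in the appendices.

### A second order barrier for balanced neurons

For real $p\ge1$, a model has the energy form
$$Q_p(f,\varphi)=\sum_{i<j}g_{ij}(f_i-f_j)(\varphi_i-\varphi_j)+p\sum_ic_if_i\varphi_i,\qquad Q_p(f)=Q_p(f,f).$$
We discard connected components without input locations. Call $f$ a *solution* at $p$ if $Q_p(f,\varphi)=0$ whenever $\varphi$ vanishes on $\mathcal P$. A solution minimizes $Q_p$ given its values on $\mathcal P$, and it satisfies $Q_p(f,\varphi)=\varphi_{\mathcal P}^{\mathsf T}\hat Y(p)f_{\mathcal P}$ for all $\varphi$. By the maximum principle, solutions with nonnegative (positive) values on $\mathcal P$ are nonnegative (positive), and $\hat Y_{uv}\le0$ for $u\ne v$.

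The same facts hold for the neuron, with the form $\sum_ea_e\int_e(f'\varphi'+pf\varphi)+p\sum_uC_uf_u\varphi_u$. There $Y_{uv}<0$ whenever $u$ and $v$ are *nearest neighbors*, meaning that no other input location lies between them.

The size of the model enters only through the following lemma. A related count of gaps against a quartic energy is used by Aznagulov (2026).

**Lemma 1.** *Let $z$ be the solution at $p$ that equals $1$ on $\mathcal P$. For every real function $t$ on the nodes and all $u\neq v$ in $\mathcal P$,*
$$\sum_{i<j}g_{ij}z_iz_j(t_i-t_j)^4\ge|\hat Y_{uv}(p)|\,\frac{(t_u-t_v)^4}{N^2}.$$

*Proof.* The values of $t$ leave fewer than $N$ gaps between them. Let $f_i$ be the sum of the squares of the gaps below $t_i$. Then $|f_i-f_j|\le(t_i-t_j)^2$ and $|f_u-f_v|\ge(t_u-t_v)^2/N$. The claim now follows from
$$\sum_{i<j}g_{ij}z_iz_j(f_i-f_j)^2=Q_p(zf)-Q_p(z,zf^2)\ge\sum_{i<j\in\mathcal P}|\hat Y_{ij}|(f_i-f_j)^2.\qquad\square$$

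Balance allows us to draw the neuron in a hyperbolic plane so that the coordinates solve the cable equation. On $\mathbb R\times\mathbb R^2$ put $\langle U,U'\rangle=U_0U'_0-U_1U'_1-U_2U'_2$. Let $\mathbb H_k$ be the sheet $\langle U,U\rangle=1$, $U_0>0$, with the distance $d$ given by $\cosh kd=\langle U,U'\rangle$. Let $o=(1,0,0)$, and for $n\in\mathbb R^2$ let $B(n)(U_0,\vec U)=(n\cdot\vec U,\,U_0n)$.

At a balanced vertex, the numbers $a_e$ are the sides of a closed planar polygon, possibly degenerate. Rotating these polygons as we move away from a root, we give every oriented edge a unit vector $n_e$. It changes sign under reversal, and $\sum a_en_e=0$ over the edges leaving each hidden vertex. If $x$ is reached from the root along segments of lengths $\ell_1,\dots,\ell_r$ and directions $n_1,\dots,n_r$, set
$$\Gamma_k(x)=e^{k\ell_1B(n_1)}\cdots e^{k\ell_rB(n_r)},\qquad\Phi_k(x)=\Gamma_k(x)\,o\in\mathbb H_k.$$

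On each edge, $\Phi_k''=k^2\Phi_k$ and $\langle\Phi_k',\Phi_k'\rangle=-k^2$. At a hidden vertex, $\sum a_e\partial_e\Phi_k=k\Gamma_kB(\sum a_en_e)o=0$. Hence $\Phi_k$ is a solution at $p=k^2$, and its energy density vanishes on every edge. It follows that
$$D(k):=\frac1{k^2}\sum_{u,v\in\mathcal P}Y_{uv}(k^2)\langle\Phi_k(u),\Phi_k(v)\rangle=\sum_uC_u\qquad\text{for all }k\ge1.\tag{2}$$

**Lemma 2.** *For all sufficiently large $K>1$ there is a 1-Lipschitz map $\Psi:\mathbb H_K\to\mathbb H_1$ with $\Psi\circ\Phi_K=\Phi_1$.*

*Proof.* See appendix A. $\square$

*Proof of the lower bound in Theorem 1 i).* Fix such a $K$, and take a model with small error $\varepsilon$. Define $\hat D$ as in (2), with $\hat Y$ in place of $Y$. Then
$$\hat D(1)-\hat D(K)\le C\varepsilon.\tag{3}$$

Let $U$ be the vector solution of the model at $p=1$ that equals $\Phi_1$ on $\mathcal P$. Then $U=\sum_uh_u\Phi_1(u)$, where the $h_u\ge0$ are scalar solutions with sum $z$. Since $\langle\Phi_1(u),\Phi_1(v)\rangle\ge1$, the function $w=\langle U,U\rangle^{1/2}$ satisfies $w\ge z>0$. It equals $1$ on $\mathcal P$.

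Extend $Q_p$ to vector functions by means of $\langle\cdot,\cdot\rangle$, and put $\gamma_{ij}=2g_{ij}w_iw_j$. For any map $\Theta$ from the nodes to the sheet,
$$Q_p(w\Theta)=Q_p(w)-\sum_{i<j}\gamma_{ij}\big(\langle\Theta_i,\Theta_j\rangle-1\big).\tag{4}$$
Hyperbolic distance is jointly convex along geodesics, so (4) is geodesically concave in $\Theta$. At $p=1$, among maps equal to $\Phi_1$ on $\mathcal P$, the map $U/w$ is a critical point. Therefore
$$Q_1(w\Theta)\le Q_1(U)=\hat D(1)\quad\text{for all such maps.}\tag{5}$$

Next let $U'$ be the solution at $p=K^2$ that equals $\Phi_K$ on $\mathcal P$. Choose $\Theta_i\in\mathbb H_K$ with the same last two coordinates as $U'_i/w_i$. The difference $w\Theta-U'$ vanishes on $\mathcal P$ and has only a zeroth coordinate. Hence
$$Q_{K^2}(w\Theta)=Q_{K^2}(U')+Q_{K^2}(w\Theta-U')\ge K^2\hat D(K).$$

Let $d_{ij}$ be the distance between $\Theta_i$ and $\Theta_j$ in $\mathbb H_K$. We apply (5) to $\Psi\circ\Theta$, and use (4) together with $Q_{K^2}(w)\le K^2Q_1(w)$. This gives
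$$\hat D(1)-\hat D(K)\ge\sum_{i<j}\gamma_{ij}\Big[\frac{\cosh Kd_{ij}-1}{K^2}-(\cosh d_{ij}-1)\Big]\ge\frac{K^2-1}{24}\sum_{i<j}\gamma_{ij}d_{ij}^4.\tag{6}$$

Some nearest neighbors $u,v$ have $\Phi_K(u)\ne\Phi_K(v)$. Otherwise uniqueness of solutions would make $\Phi_K$ proportional to a fixed vector on each component of $T\setminus\mathcal P$. It would then be constant there, although it has unit speed. For this pair, $|\hat Y_{uv}(1)|\ge c$ when $\varepsilon$ is small. Apply Lemma 1 with $t_i=d_{iu}$. The right side of (6) is then at least $c/N^2$, and (3) gives $N\ge c\,\varepsilon^{-1/2}$. $\square$

### Admittances as measures

For a signed measure $\mu$ on $(0,\infty)$, write
$$[\mu](p)=\int\frac{\kappa\,p}{p+\kappa^2}\,d\mu(\kappa).$$
The integrand is bounded by $|p|\min(\kappa,1/\kappa)$. An atom $b\delta_\kappa$ with $b>0$ is the admittance of one *side compartment*, with capacitance $b/\kappa$, attached by a conductance $b\kappa$.

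A cable with parameters $a,L$ has the admittance matrix
$$Y_e=ak\begin{pmatrix}\coth kL&-1/\sinh kL\\-1/\sinh kL&\coth kL\end{pmatrix}.$$
Partial fractions give $ak\coth kL=a/L+[\sigma_e]$ and $k\tanh kL=[\tau_L]$, where
$$\sigma_e=\frac{2a}\pi\sum_{j\ge1}\frac{\delta_{j\pi/L}}j,\qquad\tau_L=\frac2\pi\sum_{j\ge1}\frac{\delta_{(j-1/2)\pi/L}}{j-1/2}.$$
The eigenvectors of $Y_e/k$ are $(1,\pm1)$, with eigenvalues $a\tanh(kL/2)$ and $a\coth(kL/2)$. Since $\operatorname{Re}k\ge1$,
$$\operatorname{Re}(Y_e/k)\succeq a\tanh(L/2)\,\mathrm{Id}.\tag{7}$$

We will approximate the admittance matrix $\mathcal Y$ on *all* vertices of a cable network. The matrix $G$ is a block of $\mathcal Y^{-1}$, so the next lemma controls the error.

**Lemma 3.** *Let $\|\mathcal Y^{-1}\|\le R/|k|$. Let $\hat{\mathcal Y}^{-1}$ be a principal block of $(H_0+pH_1)^{-1}$, with real symmetric $H_0\succeq0$ and $H_1\succ0$. If $\|\hat{\mathcal Y}-\mathcal Y\|\le\delta|p|$ and $2R\delta\le1$, then $\|\hat{\mathcal Y}^{-1}-\mathcal Y^{-1}\|\le8R^2\delta$.*

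*Proof.* For $|k|\le k_*=1/(2R\delta)$, a Neumann series gives $\|\hat{\mathcal Y}^{-1}\|\le2R/|k|$, so the difference is at most $2R^2\delta$. Now $\hat{\mathcal Y}^{-1}=\sum_jR_j/(p+\lambda_j)$ with $R_j\succeq0$ and $\lambda_j\ge0$, and $\sqrt2\,|p+\lambda_j|\ge|p|+\lambda_j$. For $|k|>k_*$ we therefore have $\|\hat{\mathcal Y}^{-1}(p)\|\le\sqrt2\,\|\hat{\mathcal Y}^{-1}(k_*^2)\|\le6R^2\delta$, while $\|\mathcal Y^{-1}\|\le2R^2\delta$. $\square$

**Notation.** Let $m$ be a large integer, and let $\Pi$ be the space of polynomials in $\ln\kappa$ of degree at most $10m^2$. Let $I\subset[e^{-m},e^m]$ be an interval of logarithmic length at least $m/2$, and let $\lambda_I=d\kappa/\kappa$ on $I$. For measures on $I$, we write $\mu\simeq\nu$ if they agree on $\Pi$, and we put
$$\|\mu\|_I=\sup_{0\ne\varphi\in\Pi}\frac{|\int\varphi\,d\mu|}{\int|\varphi|\,d\lambda_I}.$$

**Definition 4.** A positive measure $\sigma$ on $I$ has *discrepancy* $\Delta$ if there is a density $c\le\rho\le C$ with $|\sigma(J)-\int_J\rho\,d\lambda_I|\le\Delta$ for all subintervals $J$. It is *regular* if it has discrepancy $O(m^{-4})$.

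**Lemma 4.**

*a) If $\mu\simeq\nu$ and their total variations are bounded by a fixed power of $m$, then $[\mu]-[\nu]=O(e^{-m}p)$.*

*b) Let $\mu\ge0$ have mass $O(m)$ on $[e^{-m},e^m]$, and let the integral of $\min(\kappa,1/\kappa)$ over the complement be $O(e^{-m})$. Then $O(m^2)$ side compartments realize $[\mu]$ up to $O(e^{-m}p)$.*

*c) If $\sigma$ has discrepancy $O(1)$, then $\|\sigma\|_I=O(m^3)$.*

*d) If $\sigma$ is regular, then $\|\theta\sigma\|_I\le C\sup|\theta|$ for every function $\theta$. Moreover, every signed measure $\mu$ on $I$ satisfies $\mu\simeq\theta\sigma$ for some $\theta$ with $\sup|\theta|\le C\|\mu\|_I$.*

*Proof.* As a function of $\ln\kappa$, the kernel $\kappa/(p+\kappa^2)$ is analytic and bounded by $2$ in the strip $|\operatorname{Im}\ln\kappa|\le\pi/8$, for every $p$. This strip contains the Bernstein ellipse of the interval with parameter $1+\pi/(8m)$. The truncated Chebyshev series therefore approximates the kernel from $\Pi$ within $O(e^{-2m})$, which proves a).

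For b), drop the part of $\mu$ outside $[e^{-m},e^m]$. By Carathéodory's theorem, the rest is $\simeq$ a positive measure with $O(m^2)$ atoms.

The $L^1$ Markov inequality states that $\|\varphi'\|_1\le Cn^2\|\varphi\|_1$ for polynomials of degree $n$ on a unit interval (Hille et al., 1937). In the variable $\ln\kappa$ on $I$, it gives
$$\|\varphi\|_\infty+\|\varphi'\|_1\le Cm^3\|\varphi\|_1\qquad(\varphi\in\Pi).\tag{8}$$
Integration by parts then shows that $\int|\varphi|\,d\sigma$ and $\int|\varphi|\rho\,d\lambda_I$ differ by at most $C\Delta m^3\|\varphi\|_1$. This proves c). For regular $\sigma$, it shows that the norms of $L^1(\sigma)$ and $L^1(\lambda_I)$ are comparable on $\Pi$. Statement d) follows, its second half by the Hahn–Banach theorem in $L^1(\sigma)$. $\square$

*Proof of the upper bound in Theorem 1 i).* Replace each edge by a chain with step $h=L/N$, couplings $a/h$ and interior capacitances $ah$. Define $\zeta$ by $2\sinh(\zeta h/2)=kh$, using the principal branch, and put $k_h=k\sqrt{1+h^2p/4}$. The chain has diagonal entries $a(k_h\coth\zeta L-hp/2)$ and off-diagonal entries $-ak_h/\sinh\zeta L$. At both ends we add $a$ times
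$$k-k_h+\frac{hp}2=\frac2\pi\int_0^\infty\frac p{p+\kappa^2}\Big(1-\sqrt{(1-h^2\kappa^2/4)_+}\Big)d\kappa .$$
By Lemma 4 b) with $m=\lceil2\ln N\rceil$, this takes $O(\log^2N)$ side compartments, up to $O(N^{-2}p)$.

The remaining errors are $a$ times
$$k_h(\coth\zeta L-1)-k(\coth kL-1)\qquad\text{and}\qquad\frac{k_h}{\sinh\zeta L}-\frac k{\sinh kL}.$$
For $|k|h\le1$, both $\zeta/k$ and $k_h/k$ are $1+O(h^2|p|)$, and $\operatorname{Re}\zeta\ge|k|/2$. The errors are then $O(h^2|k|^4e^{-L|k|/2})$. For $|k|h\ge1$, we have $\operatorname{Re}\zeta\ge c/h$ and the errors are $O(|p|e^{-c/h})$. Give every vertex an additional capacitance $N^{-2}$. By (7) and Lemma 3, we obtain a tree with $O(N)$ compartments and error $O(N^{-2})$. $\square$

### Replacing a cable by a chain

Given numbers $t_j\in[\frac12,2]$, regard $t$ as a function on the atoms of $\sigma_e$. The *twisted cable* $Y_e^t$ has the off-diagonal entries of $Y_e$, and the diagonal entries
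$$a/L+[t\sigma_e]\qquad\text{and}\qquad a/L+[t^{-1}\sigma_e].$$
Twisting thus moves measure from one end of a cable to the other, and leaves the transfer admittance unchanged.

**Lemma 5.** *Let $\kappa_0\in\{m^4,m^8\}$ satisfy $\kappa_0L\asymp m^4$, and put $I_e=[\kappa_0,e^m]$. For every twist $t$ there is a chain with positive parameters and $m^{30}$ interior compartments such that*
$$Y_e^t=Y_{\rm chain}+\operatorname{diag}\big([\mu_1+\nu_1],[\mu_2+\nu_2]\big)+O(ae^{-m}p).$$
*Here $0\le\mu_i\le2\sigma_e$. The signed measures $\nu_i$ live on $I_e$, have total variation $O(am)$, and satisfy $\|\nu_i\|_{I_e}=O(am^{-10})$.*

*Proof.* See appendix B. $\square$

The $\mu_i$ can be realized by side compartments. Only the $\nu_i$ may have the wrong sign, and a small positive surplus at each vertex would cover them.

### A dominated vertex provides a surplus

We rewrite the neuron exactly as a network $\mathcal G$ of cables, with additional terms $[\mu]$ at some vertices. Put $I=[m^4,e^m]$.

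*A hidden tip.* Subdivide the terminal edge and remove its outer part, with parameters $a,L$. This part contributes the term $[a\tau_L]$ at the new vertex, which we call the root. The restriction of $\tau_L$ to $I$ is regular.

*A dominated hidden vertex of degree at least two.* Let its edges have conductances $\mathbf a=(a_0,\dots,a_r)$, with $a_0>A'=a_1+\dots+a_r$, and put $A=a_0+A'$. A star with these conductances, legs of common length $\ell$ and a hidden center has the admittance matrix
$$S(\mathbf a,\ell)=k\coth k\ell\,\Big(\operatorname{diag}\mathbf a-\frac{\mathbf a\mathbf a^{\mathsf T}}A\Big)+k\tanh k\ell\;\frac{\mathbf a\mathbf a^{\mathsf T}}A.$$
Put $\beta=m^{-8}$ and $\mathbf a'=(1-\beta)(\mathbf a-\beta A\mathbf e_0)$. Let $W_i$ be the admittance of a cable of length $2\ell$ and conductance $2\beta a_i$ that joins the ends $0$ and $i$:
$$W_i=\beta a_ik\big[\coth k\ell\,(\mathbf e_0-\mathbf e_i)(\mathbf e_0-\mathbf e_i)^{\mathsf T}+\tanh k\ell\,(\mathbf e_0+\mathbf e_i)(\mathbf e_0+\mathbf e_i)^{\mathsf T}\big].$$
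The entries of $\mathbf a'$ are positive and sum to $(1-\beta)^2A$. Comparing the coefficients of $\coth k\ell$ and $\tanh k\ell$ gives
$$S(\mathbf a,\ell)=S(\mathbf a',\ell)+\sum_{i\ge1}W_i+[\tau_\ell]\operatorname{diag}(b_0,\dots,b_r),\tag{9}$$
where $b_0=\beta(2a_0-A')-\beta^2A$ and $b_i=-\beta a_i$ for $i\ge1$. Some of these coefficients are negative. However, because the vertex is dominated,
$$\sum_ib_i=2\beta(a_0-A')-\beta^2A\ge c\beta.\tag{10}$$

Cut the edges at a small fixed distance $L$ from the vertex. Split the resulting star into parallel copies: one with conductances $\mathbf a/2$, and $M=m^4$ with conductances $\mathbf a/(2M)$. This is exact, since $S$ is homogeneous of degree one in $\mathbf a$. The first copy stays intact, and its center is the root. In the other copies, numbered $\alpha=0,\dots,M-1$, apply (9) to the part within distance
$$\ell_\alpha=\frac{\pi}{2m^4\,3^{\alpha/M}}$$
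of the center.

The measures of the vertex terms add up to $\frac12(\sum_i b_i)\bar\tau$, where $\bar\tau=M^{-1}\sum_\alpha\tau_{\ell_\alpha}$. For each odd $n$, the measure $\bar\tau$ spreads the mass $4/(\pi n)$ over $M$ logarithmically equidistant points of $[nm^4,3nm^4)$. For $y\ge1$, the sum of $1/n$ over the odd $n\in(y/3,y]$ lies between two positive constants. Hence $\bar\tau$ is regular on $I$. Each single $\tau_{\ell_\alpha}$ has discrepancy $O(1)$ on $I$, and no mass below $I$.

*Properties of $\mathcal G$.* In both cases $\mathcal G$ has $O(m^4)$ edges, and $\sum_ea_e=O(1)$. An edge is either *long*, with $L_e\asymp1$, or *short*, with $L_e\asymp m^{-4}$. We put $I_e=I$ for long edges and $I_e=[m^8,e^m]$ for short ones. Then Lemma 5 applies to every edge, and $\sigma_e/a_e$ is regular on $I_e$.

Let $\mathcal Y$ be the admittance matrix on all vertices of $\mathcal G$, including the vertex terms and the lumped terms $C_up$. Then $G$ is a block of $\mathcal Y^{-1}$. A negative vertex term has size $O(\beta|k|/M)$, and it sits at the end of a long edge with $a_e\asymp1/M$. So (7) gives $\operatorname{Re}(\mathcal Y/k)\succeq cm^{-8}\,\mathrm{Id}$, and
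$$\|\mathcal Y^{-1}\|\le Cm^8/|k|.\tag{11}$$

### Distributing the surplus

*Proof of Theorem 1 ii).* Each replacement below changes $\mathcal Y$ by $O(e^{-m}p)$, and there are $O(m^4)$ replacements. We first drop the parts of the vertex measures above $e^m$. Their parts below $I$ are positive and are kept.

Put $\eta=m^{-9}$. At each end of each edge $e$ we set aside a *reserve* $\eta a_e\lambda_{I_e}$. Let $\omega_u$ be the restriction to $I$ of the vertex measure at $u$, minus the reserves at $u$. We will move all the $\omega_u$ to the root.

The long edges, together with one leg of each small star, form a spanning tree of $\mathcal G$. For an edge $e$ of this tree, let $F_e$ be the sum of the $\omega_u$ on the side of $e$ away from the root. Then $F_e$ lives on $I_e$, and
$$\|F_e\|_{I_e}\le Ca_e(\beta m^3+\eta)=O(a_em^{-5}).$$
Indeed, by Lemma 4 c), the inner vertices of one modified copy contribute $O((\beta m^3+\eta)/M)$. A tree edge within such a copy has $a_e\asymp1/M$, and only vertices of that copy lie beyond it. Every other tree edge has $a_e\asymp1$. In the case of a tip, $F_e$ consists of reserves alone.

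By Lemma 4 d), $F_e\simeq\theta\sigma_e$ for a function $\theta=O(m^{-5})$ that vanishes outside $I_e$. Twist $e$ by $t=1+\theta$, listing the far end first. Then
$$Y_e=Y_e^t+\operatorname{diag}\Big(-[\theta\sigma_e],\ [\theta\sigma_e]-\Big[\frac{\theta^2}{1+\theta}\sigma_e\Big]\Big).$$
Replace $[\theta\sigma_e]$ by $[F_e]$, using Lemma 4 a). The $\omega_u$ and the $\pm F_e$ now cancel at every vertex except the root, where they leave
$$\sum_u\omega_u=b\,\tau-2\eta\sum_ea_e\lambda_{I_e}.$$
Here $\tau$ is regular on $I$ and $b\ge cm^{-8}$. The subtracted measure has norm $\|\cdot\|_I$ of order at most $m^{-9}$. By Lemma 4 d), the total is $\simeq$ a positive measure.

Next apply Lemma 5 to every edge, with $t=1$ outside the spanning tree. At an end of $e$, the only signed measures left are $\nu_i$ and possibly $-\theta^2\sigma_e/(1+\theta)$. Both have norm $O(a_em^{-10})$ on $I_e$. By Lemma 4 d) with $\sigma=\lambda_{I_e}$, their sum with the reserve $m^{-9}a_e\lambda_{I_e}$ is $\simeq$ a positive measure.

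All vertex measures are now positive, and Lemma 4 b) turns them into side compartments. Finally we add a capacitance $e^{-m}$ at each vertex. The result is a model of the form (1) with $O(m^4\cdot m^{30})$ compartments and $\hat{\mathcal Y}-\mathcal Y=O(m^4e^{-m}p)$. By (11) and Lemma 3, its error is $O(m^{20}e^{-m})$. We take $m=\lceil2\ln(1/\varepsilon)\rceil$. In the case of a tip, $\mathcal G$ is a tree, and hence so is the model. $\square$

### Consequences

**Corollary 1. Rall's rule.** *Suppose that all tips are input locations, and that every hidden vertex is a bifurcation with diameters $d_0\ge d_1,d_2$. If $d_0^{3/2}\le d_1^{3/2}+d_2^{3/2}$ at all of them, then $N(\varepsilon)\asymp\varepsilon^{-1/2}$. Otherwise $N(\varepsilon)=O(\log^{34}(1/\varepsilon))$.*

Fitted models often have free leak conductances, so that $c_i(\dot V_i+V_i)$ in (1) becomes $c_i\dot V_i+l_iV_i$ with arbitrary $l_i>0$. The upper bounds clearly persist. The barrier persists under a stronger form of balance, which includes Rall's rule with equality.

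**Theorem 2.** *Suppose that at every hidden vertex the edges can be divided into two groups with equal sums of $a_e$. Then models with free leaks also need at least $c\,\varepsilon^{-1/2}$ compartments.*

*Proof.* See appendix C. $\square$

**Corollary 2. Well-chosen input locations.** *Suppose, as in the sparsest case of the SGF formalism, that no three input locations are mutual nearest neighbors. With or without free leaks, the minimal size has order $\varepsilon^{-1/2}$ if every tip and every change of diameter is an input location. Otherwise it is $O(\log^{34}(1/\varepsilon))$.*

*Proof.* If no tip is hidden, a hidden branch point would give three mutual nearest neighbors. All hidden vertices then have degree two. The claim follows from Theorems 1 and 2. $\square$

## 3 Validation

The results are asymptotic, and we report no simulations. The two halves of the proof do provide a check on each other. The lower bound needs a closed polygon at every hidden vertex. The construction needs the leading term of (10) to be positive at one of them. These conditions arise from unrelated calculations, and they are exact complements.

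The two kinds of test case in Wybo et al. (2015) fall on opposite sides of the classification. An idealized myelinated axon, with uniform internodes and an input location at every node and at both ends, has no hidden vertex. It requires order $\varepsilon^{-1/2}$ compartments however they are fitted. A dendritic tree with at least one tip free of synapses admits a tree model of polylogarithmic size.

### Computational cost

A tree model costs $O(N)$ operations per implicit time step (Hines, 1984). For comparison, let $\sigma_e^+$ and $\sigma_e^-$ collect the atoms of $\sigma_e$ with odd and even $j$. Then
$$Y_e=\big(a/L+[\sigma_e^-]\big)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+[\sigma_e^+]\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Compress both measures as in Lemma 4 b), add a small capacitance at each vertex, and apply Lemma 3. This gives error $\varepsilon$ with $O(\log^2(1/\varepsilon))$ exponentials per edge, for every neuron. It is the familiar even–odd construction, and it is available to kernel methods such as the SGF formalism because they impose no signs on the couplings.

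For balanced neurons, sums of exponentials therefore have a superpolynomial advantage in the number of state variables over all models of the form (1). For all other neurons, both approaches need only a power of $\log(1/\varepsilon)$.

## 4 Summarizing remarks

For passive trees of cylinders with uniform membrane, the optimal error with $N$ compartments either has order $N^{-2}$ or is at most $\exp(-cN^{1/34})$ for large $N$. No intermediate rate occurs. The barrier comes from an identity that a balanced neuron satisfies at two real Laplace frequencies, and that every model of size $N$ close to the neuron violates by at least $c/N^2$. The fast models exist because a dominated vertex supplies a surplus of spectral measure, which the cables can pass on through the whole tree.

## 5 Discussion

Slow convergence is thus not a property of compartmental models as such. It occurs exactly when the input locations include every dominated vertex. Adding an input at the last free tip can change the required size from a power of $\log(1/\varepsilon)$ to a power of $1/\varepsilon$.

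Theorem 1 ii) is an existence result, and we do not claim that its models are competitive at practical accuracies. The exponent 34 has not been optimized, and the constants deteriorate as the dominated vertex approaches balance. The best exponent remains open. So do tapered and quasi-active cables, and the effect of free leaks at balanced vertices that Theorem 2 does not cover.

## A Proof of Lemma 2

The point $\Phi_k(x)$ depends only on the reduced form of the word $(\ell_1,n_1)\cdots(\ell_r,n_r)$, in which consecutive parallel or antiparallel segments are combined. The reduced words of all points of $T$ are the prefixes of the reduced words of its vertices. They form a finite tree in which the edges leaving a vertex have distinct directions. The lemma does not use balance, so we may replace $T$ by this tree.

Fix a vertex $v$. On $\mathbb H_k$ use the polar coordinates $(r,\theta)\mapsto\Gamma_k(v)e^{krB(\cos\theta,\sin\theta)}o$, in which the metric is $dr^2+(\sinh kr/k)^2d\theta^2$. An edge $e$ at $v$ is the segment $\theta=\theta_e$, $r\le L_e$, for every $k$. Let $r_0=\min_eL_e/4$. Choose $\phi_0\in(0,1)$ so that the sectors $|\theta-\theta_e|\le\phi_0$ are disjoint.

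**The map near a vertex.** Put $\Psi_v(r,\theta)=(\min(r,r_0),\theta)$, except in the parts of the sectors where $r>r_0$. There write $\phi=\theta-\theta_e$ and $\chi=1-\phi^2/\phi_0^2$. Let $\rho(\phi)$ be the distance in $\mathbb H_1$ from $(r_0,\theta)$ to the midpoint $x_e$ of $e$. This function is smooth, even and positive. Let $\Psi_v(r,\theta)$ be the point on the geodesic from $(r_0,\theta)$ to $x_e$ whose distance from $x_e$ is
$$\big(\rho(\phi)-\chi(\phi)(r-r_0)\big)_+.\tag{12}$$

The map $\Psi_v$ is continuous, and it preserves the coordinates on the half-edges at $v$. Outside the exceptional regions it is 1-Lipschitz, since $\sinh Kr/K\ge\sinh r$. Inside them, use polar coordinates about $x_e$ in the target. The radius is (12), and the angle is a smooth function of $\phi$ alone. Hence
$$|d\Psi_v|^2\le\big(\chi|dr|+Cr|\phi||d\phi|\big)^2+C\,d\phi^2\le dr^2+C'r^2d\phi^2.$$
The second step is the Cauchy–Schwarz inequality with weights $\chi$ and $1-\chi=\phi^2/\phi_0^2$. The constant $C'$ does not depend on $K$. So $\Psi_v$ is 1-Lipschitz once $\sinh(Kr_0)/(Kr_0)\ge\sqrt{C'}$.

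**Gluing.** In $\mathbb H_K$, the half-plane beyond the perpendicular bisector of $e$ is given by $\tanh(Kr)\cos\phi\ge\tanh(KL_e/2)$. For large $K$ it lies in $|\phi|\le\phi_0/2$. On it, $r\ge L_e/2+\Lambda\phi^2$ with $\Lambda\to\infty$ as $K\to\infty$, because the derivative of $\tanh Kr$ tends to zero uniformly for $r\ge L_e/2$. Since $\rho(\phi)=L_e/2-r_0+O(\phi^2)$, expression (12) vanishes there for large $K$. Thus $\Psi_v=x_e$ on this half-plane.

The half-planes of different edges at $v$ are disjoint. The bisectors therefore cut $\mathbb H_K$ into convex cells, one for each vertex, which are adjacent as in the tree. Put $\Psi=\Psi_v$ on the cell of $v$. The definitions agree on the bisectors, so $\Psi$ is 1-Lipschitz, and $\Psi\circ\Phi_K=\Phi_1$. $\square$

## B Proof of Lemma 5

Put $N=m^{30}$ and $\kappa_j=j\pi/L$. The off-diagonal entry of $Y_e$ is $-(a/L)/E(p)$, where $E(p)=\prod_{j\ge1}(1+p/\kappa_j^2)$. We keep $N$ factors and move $m$ of them to compensate for the rest. The moves come from a fixed point argument of the kind used for equal-weight quadrature (cf. Bondarenko et al., 2013).

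**The poles.** Let $J\asymp m^4$ be the least index with $\kappa_J\ge2\kappa_0$, and put $x_j=(J/j)^2$. Every point of $[0,1]$ lies within $1/(4m^2)$ of some $x_j$ with $J<j\le10Jm$. A polynomial $\psi$ of degree less than $m$ satisfies Markov's inequality $\|\psi'\|_\infty\le2m^2\|\psi\|_\infty$ on $[0,1]$. So $\|\psi\|_\infty$ is at most twice the maximum of $|\psi|$ over these points.

Choose $m$ of the points, with index set $Z$, that maximize the absolute Vandermonde determinant. Their Lagrange polynomials $\psi_r$ are bounded by $1$ on all the points. Hence $\|\psi_r\|_\infty\le2$ and $\|\psi_r'\|_\infty\le4m^2$. Consider the map of $(d_r)_{r\in Z}$ given by
$$d_r\longmapsto\sum_{j>N}\int_0^{x_j}\psi_r\,dx-\sum_{i\in Z}\int_{x_i}^{x_i+d_i}\big(\psi_r(x)-\psi_r(x_i)\big)dx.$$
On the cube $|d_i|\le d_*=4J^2/N=O(m^{-22})$, its components are at most $d_*/2+2m^3d_*^2\le d_*$ in modulus. By Brouwer's theorem it has a fixed point.

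Put $\tilde x_j=x_j+d_j$ on $Z$ and $\tilde x_j=x_j$ elsewhere, and let $\tilde\kappa_j=\kappa_J/\sqrt{\tilde x_j}$. The relative moves are $O(m^{-20})$, so the order of the points is preserved. Since the $\psi_r$ span the polynomials of degree less than $m$,
$$\sum_{i\in Z}(\tilde x_i^{\,n}-x_i^n)=\sum_{j>N}x_j^n\qquad(n=1,\dots,m).$$

Let $\tilde E=\prod_{j\le N}(1+p/\tilde\kappa_j^2)$. In the expansion of $\ln(\tilde E/E)$ in powers of $p/\kappa_J^2$, the terms up to order $m$ vanish. The other coefficients are at most $md_*+J^2/N\le1$ in modulus. Thus
$$\tilde E/E=1+O(4^{-m})\qquad\text{for all complex }|p|\le\kappa_0^2.\tag{13}$$
For $\operatorname{Re}p\ge1$, every factor of $E$ and $\tilde E$ has modulus at least $1$. If also $|p|\ge\kappa_0^2$, at least $cm^4$ factors of each have modulus at least $4$. Hence $1/E-1/\tilde E=O(4^{-m})$ on the whole half-plane.

**The residues.** For $j\le N$, define $q_j>0$ by $1/(2q_j)=\prod_{i\le N,\,i\ne j}|1-\tilde x_i/\tilde x_j|$. Since $\prod_{i\ne j}|1-j^2/i^2|=1/2$,
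$$q_j=\prod_{i>N}\Big(1-\frac{j^2}{i^2}\Big)\prod_{i\le N,\,i\ne j}\frac{1-x_i/x_j}{1-\tilde x_i/\tilde x_j}.$$
The first product lies between $1-j^2/N$ and $e^{-j^2/(2N)}$.

A factor of the second product equals $1$ unless $i$ or $j$ is in $Z$. In that case it is $1+O(m^{-20}j^2/|i^2-j^2|)$. For $j\in Z$, the numbers $j^2/|i^2-j^2|$ sum to $O(j\ln j)=O(m^6)$. For $j\notin Z$, there are $m$ relevant ones, each $O(m^5)$. The second product is therefore $1+O(m^{-14})$. For a suitable $J'\asymp m^8$, it follows that
$$q_j=1+O(m^{-14})\quad(j\le J'),\qquad q_j\le1\quad(j>J').\tag{14}$$
For $\kappa_j<\kappa_0$, (13) gives the sharper estimate $q_j=(E/\tilde E)(-\kappa_j^2)=1+O(4^{-m})$.

**The chain.** We use Stieltjes' continued fraction theorem (see Gantmacher and Krein, 2002). Any function $y_0+\sum_{j\le N}y_jp/(p+\tilde\kappa_j^2)$, with all $y_j>0$ and distinct negative poles, is the input admittance of a chain whose far end is held at zero. This chain has $N$ positive capacitances and $N+1$ positive couplings. We take $y_0=a/L$ and $y_j=(2a/L)q_jt_j$.

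By Cramer's rule, the off-diagonal admittance of this chain is $-(a/L)/\tilde E$. It differs from that of $Y_e$ by $O(am^44^{-m})$. The residues of the admittance matrix have rank one, so the other diagonal entry has the coefficients $(2a/L)q_j/t_j$.

Put $q_j=0$ for $j>N$. The two diagonal entries of $Y_e^t-Y_{\rm chain}$ then have the measures
$$\frac{2a}L\sum_jt_j^{\pm1}\Big(\frac{\delta_{\kappa_j}}{\kappa_j}-q_j\frac{\delta_{\tilde\kappa_j}}{\tilde\kappa_j}\Big).$$
The terms with $\kappa_j<\kappa_0$ contribute $O(ae^{-m}p)$. The terms with $j>J'$ form $\mu_i$, which lies between $0$ and $2\sigma_e$ by (14). The remaining terms form $\nu_i$, which lives on $I_e$ and has total variation $O(a\ln m)$. By (14), and by (8) applied to $\varphi$ and $\varphi'$,
$$\Big|\int\varphi\,d\nu_i\Big|\le Ca\big(m^{-14}\ln m\,\|\varphi\|_\infty+m^{-20}\|\varphi'\|_\infty\big)\le Cam^{-10}\|\varphi\|_1.\qquad\square$$

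## C Proof of Theorem 2

The hypothesis gives a real function $\xi$ on $T$ that has slope $\pm1$ on each edge and satisfies (ii). With free leaks, $pc_i$ in $Q_p$ becomes $l_i+(p-1)c_i$, and Lemma 1 is unchanged. We use an exponential substitution like that of Donsker and Varadhan (1975).

Let $U^\pm=we^{\pm\rho}$ be the solutions of the model at $p=4$ that equal $e^{\pm2\xi}$ on $\mathcal P$. Then $w=1$ on $\mathcal P$, and $w\ge z$ by the Cauchy–Schwarz inequality. Let $we^{\rho'}$ be the solution at $p=16$ that equals $e^{4\xi}$ on $\mathcal P$. For a pair $i<j$, put $\gamma=2g_{ij}w_iw_j$, $x=\rho_i-\rho_j$ and $y=\rho_i'-\rho_j'$. For any $\psi$ equal to $\xi$ on $\mathcal P$, direct expansion gives
$$\begin{aligned}
D_1&:=Q_4(U^+,U^-)=Q_4(w)-\textstyle\sum\gamma(\cosh x-1),\\
D_2&:=Q_{16}(we^{\rho'},we^{-\rho'})=Q_{16}(w)-\textstyle\sum\gamma(\cosh y-1),\\
D_3&:=(U^-_{\mathcal P})^{\mathsf T}\hat Y'(4)\,U^+_{\mathcal P}=\textstyle\sum_ic_iw_i^2,\\
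D_4&:=Q_4(U^+,U^-\psi)-Q_4(U^-,U^+\psi)=\textstyle\sum\gamma(\psi_i-\psi_j)\sinh x.
\end{aligned}$$

All four are fixed linear functions of $\hat Y(4)$, $\hat Y'(4)$ and $\hat Y(16)$. By Cauchy's estimate, they lie within $O(\varepsilon)$ of their values for the neuron. With $A_*=\sum a_eL_e$ and $C_*=\sum C_u$, these values are $4C_*$, $16C_*$, $A_*+C_*$ and $4A_*$. Taking $\psi=\rho/2$ and $\psi=\rho'/4$, we find
$$C\varepsilon\ge D_1-D_2+12D_3-3D_4=\sum\gamma\big[\cosh y-\cosh x-(2y-\tfrac52x)\sinh x\big].$$

The bracket is smallest when $\sinh y=2\sinh x$. There it equals
$$\sinh|x|\int_1^2\big(r|x|-\operatorname{arsinh}(r\sinh|x|)\big)\,dr.$$
The integrand increases with $|x|$, and it is asymptotic to $(r^3-r)|x|^3/6$ at zero. For each fixed $R>0$, the bracket is therefore at least $c\min(|x|,R)^4$.

Choose nearest neighbors $u,v$ with $\xi_u\ne\xi_v$, which exist by the maximum principle. Lemma 1, with $R=2|\xi_u-\xi_v|$ and $t_i=\min(|\rho_i-\rho_u|,R)$, gives $\varepsilon\ge c/N^2$. $\square$
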